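\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\setlist{noitemsep}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pf}{\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ldisp}{\leq_{disp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Moore--Shannon inequality for exchangeable negatively dependent
components, and the variability of system lifetimes in the proportional odds model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
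\maketitle

\begin{abstract}
The Moore--Shannon inequality implies that a coherent system with independent
components following the proportional odds (PO) model is less dispersed, on the
log-odds scale, than a single component. We prove the inequality, with the same
constant, for every coherent system whose components are exchangeable and
negatively dependent through stochastic ordering (NDS). For heterogeneous
components we prove it for all order statistics under any NDS copula, and for all
coherent systems under negative Clayton copulas and under nonsingular Gaussian
copulas with nonpositive correlations. In these cases the dispersive order follows
for logistic baselines and the star order for log-logistic baselines. We also show
that the IFRA closure theorem holds under a nonsingular Gaussian copula if and only
if no correlation is positive. Counterexamples show that neither hypothesis of the
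main theorem can be omitted.
\end{abstract}

\noindent\textit{Keywords:} Archimedean copula; Coherent system; Dispersive order;
Negative dependence; Proportional odds model; Star order.

\section{Introduction}

Let $X_1,\ldots,X_n$ be the lifetimes of $n$ components. A coherent system built
from some or all of them is described by an increasing, nonconstant structure
function $\psi:\{0,1\}^n\to\{0,1\}$. Its lifetime $T$ is defined by
$\one\{T>x\}=\psi(\one\{X_1>x\},\ldots,\one\{X_n>x\})$. The order statistics
$X_{k:n}$, and in particular the sample extremes, are the simplest examples. This
paper asks when $T$ is less variable than the lifetime of one component, if the
components are dependent. Throughout, increasing and decreasing are meant in the
weak sense.

We use two orders from \citet{shaked}. For random variables $X$ and $Y$ with
distribution functions $F_X$ and $F_Y$, we write
\begin{enumerate}[label=(\roman*)]
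\item $X\ldisp Y$ (dispersive order) if $F_Y^{-1}-F_X^{-1}$ is increasing on
$(0,1)$. When both distributions are continuous and the support of $Y$ is an
interval, this means that $F_Y^{-1}(F_X(x))-x$ is increasing on $\{0<F_X<1\}$;
\item $X\leq_\star Y$ (star order), for positive $X$ and $Y$, if
$\log X\ldisp\log Y$.
\end{enumerate}
The first compares variability and the second skewness. A lifetime is IFRA
(increasing failure rate in average) if $-\log\bar F_X(x)/x$ is increasing, where
$\bar F_X=1-F_X$. This is a star comparison with the exponential distribution.

Fix a continuous baseline distribution function $F$ whose support is an interval.
Let $\theta=\bar F/F$ be its odds function and $L=-\log\theta$. The components
follow the proportional odds (PO) model \citep{benn,mo} if $X_i$ has odds function
$\alpha_i\theta$ with $\alpha_i>0$, that is,
\begin{equation}\label{po}
\Pp(X_i>x)=\frac{\alpha_i\bar F(x)}{1-(1-\alpha_i)\bar F(x)}
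=\frac{\alpha_i}{\alpha_i+e^{L(x)}} .
\end{equation}
They are homogeneous if all $\alpha_i$ are equal. By (\ref{po}), $L(X_i)$ is
logistic with location $\log\alpha_i$. The comparison we study is
\begin{equation}\label{goal}
L(T)\ldisp L(X_1).
\end{equation}
Its validity does not depend on $F$. If $\theta_T=\bar F_T/F_T$, with values in
$[0,\infty]$, then (i) shows that (\ref{goal}) holds if and only if the odds ratio
$\theta_T/\theta$ is decreasing.

Dependence is described by the survival copula, which is the law of
$U=(U_1,\ldots,U_n)$, where $U_i=\bar F_{X_i}(X_i)$. It is Archimedean with
generator $\varphi$ if its distribution function is
$\varphi(\sum_i\varphi^{-1}(u_i))$; see \citet{nelsen} and \citet{mn}. Following
\citet{bss}, $U$ is \emph{negatively dependent through stochastic ordering} (NDS)
if, for every $i$, some version of the conditional law of $(U_j)_{j\neq i}$ given
$U_i=v$ is stochastically decreasing in $v$. This property is unchanged when every
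$U_i$ is replaced by $1-U_i$, so it may be imposed on either the copula or the
survival copula.

For independent components (\ref{goal}) is a classical result in another form. Let
$h(p)$ be the reliability of the system when each component has reliability $p$.
\citet{ms} proved for networks, and \citet{bes} for coherent systems, that
\begin{equation}\label{msh}
p(1-p)\,h'(p)\geq h(p)\,(1-h(p)).
\end{equation}
This says that $\theta_T/\theta$ is decreasing. It explains the S-shape of
reliability functions, and it implies that every monotone property has a threshold
\citep[compare][]{bt}. \citet{ep} extended it to heterogeneous components. A
companion inequality gives the theorem of \citet{bem} that a coherent system of
independent IFRA components is IFRA.

Under dependence, results on variability have mostly concerned the extremes.
\citet{lifang} and \citet{fll} treated the proportional hazards model with
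Archimedean copulas. Our starting point is \citet{pkp}, who compared minimums and
maximums of dependent PO samples in the dispersive and star orders, both under a
change of parameters and under a change of copula. For homogeneous components,
(\ref{goal}) is also a comparison between two copulas, since every system has the
lifetime $X_1$ when the components are comonotone. \citet{aho} consider other order
statistics in the usual stochastic order. For ageing properties, \citet{nass} give
conditions on the reliability function that are checked for each system and copula,
\citet{pz} study the minimum of an Archimedean pair, and \citet{em} discuss
multivariate classes in which all coherent systems are IFRA. Variance inequalities
under negative dependence were obtained by \citet{dj} for functions of a count.
\citet{hs} and \citet{ap} obtained functional inequalities for binary vectors with
the stochastic covering property, in terms of auxiliary Markov chains. We know of no
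earlier result giving (\ref{msh}) for all coherent systems under a general negative
dependence condition.

Our main result, Theorem~\ref{main}, is that (\ref{msh}) holds for every coherent
system under every exchangeable NDS copula. It is proved in Section 2. There we also
show that neither hypothesis can be omitted, and that the log-odds scale is
essentially the only one on which such a theorem holds. Section 3 treats
heterogeneous components. It covers all order statistics under NDS, and all coherent
systems under negative Clayton copulas and nonsingular Gaussian copulas with
nonpositive correlations. For these Gaussian copulas it also gives the IFRA closure
theorem. Section 4 contains examples and Section 5 concludes.

\section{The dispersive ordering and the star ordering of systems with homogeneous
dependent components}

We begin with notation and two lemmas that do not require homogeneity. For
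$u\in(0,1)^n$ put
\[
\xi_i=\one\{U_i<u_i\},\qquad \xi=(\xi_1,\ldots,\xi_n),\qquad
N=\sum_{i=1}^n\xi_i,\qquad H(u)=\E\psi(\xi).
\]
Then $\bar F_T(x)=H(\bar F_{X_1}(x),\ldots,\bar F_{X_n}(x))$ and
$h(p)=H(p,\ldots,p)$. For $f:\{0,1\}^n\to\mathbb R$, let $f_i^1$ and $f_i^0$ be
obtained by setting the $i$th argument to $1$ and to $0$, and let
$\Delta_if=f_i^1-f_i^0$. We write $\E_{i,v}$ and $\Pp_{i,v}$ for a fixed version of
the conditional law given $U_i=v$, chosen monotone when $U$ is NDS. When $U$ is
exchangeable we take it to be permutation invariant and the same for all $i$.
Averaging over permutations achieves this and preserves monotonicity. The
probability that component $i$ is pivotal, given that it is at the point of failure,
is
\[
I_i(u)=\E_{i,u_i}\Delta_i\psi(\xi).
\]
The general form of the Moore--Shannon inequality is
\begin{equation}\label{MS}
\sum_{i=1}^n u_i(1-u_i)\,I_i(u)\geq H(u)\,(1-H(u)).
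\end{equation}

\begin{lem}\label{basic}
Suppose $U$ is NDS.
\begin{enumerate}[label=(\roman*)]
\item For every $u$, every $i$ and every increasing $f:\{0,1\}^n\to\mathbb R$,
\begin{equation}\label{cov}
\Cov(f(\xi),\xi_i)\leq u_i(1-u_i)\,\E_{i,u_i}\Delta_if(\xi).
\end{equation}
\item Suppose the survival functions $u_i(t)$ of the $X_i$ map a common open
interval onto $(0,1)$ and have continuous negative derivatives there. Then $T$ has
density $\sum_i|u_i'(t)|\,I_i(u(t))$.
\end{enumerate}
\end{lem}
\begin{pf}
(i) The covariance equals $u_i(1-u_i)$ times
\[
\frac1{u_i}\int_0^{u_i}\E_{i,v}f_i^1(\xi)\,dv
-\frac1{1-u_i}\int_{u_i}^1\E_{i,v}f_i^0(\xi)\,dv .
\]
Both integrands are increasing in $v$, so replacing $v$ by $u_i$ can only increase
this expression.

(ii) We first exclude ties. For $j\neq i$, the function
$K_t(y)=\Pp(X_j\leq y\mid X_i=t)$ is increasing in both $t$ and $y$. Hence
$K_t(t)\leq K_{t'}(t'-)$ for $t<t'$, and the intervals $(K_t(t-),K_t(t)]$ are
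disjoint. Only countably many can be nonempty, so $\Pp(X_i=X_j)=0$. In the absence
of ties, $T=X_i$ for exactly one $i$, namely the one for which $\Delta_i\psi=1$ at
the state $(\one\{X_j>X_i\})_{j\neq i}$. Conditioning on $X_i$ and summing over $i$
gives the density.
\end{pf}

The next lemma passes from (\ref{MS}) to stochastic orders.

\begin{lem}\label{orders}
Let the components follow the PO model. If $U$ is NDS and (\ref{MS}) holds at
$u_i=\alpha_i/(\alpha_i+e^t)$ for all real $t$, then (\ref{goal}) holds. Moreover,
(\ref{goal}) has the following consequences for any $Z$ with odds function
$\alpha\theta$, $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item $\bar F_T-\bar F_Z$ changes sign at most once, and then from $+$ to $-$.
\item $T\ldisp Z$ if $F$ is logistic, and $T\leq_\star Z$ if $F$ is log-logistic.
\item Let $F$ have a continuous positive density on $\{0<F<1\}$, and put $\ell=L'$.
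If $\ell$ is decreasing and $T\leq_{st}Z$, or if $\ell$ is increasing and
$T\geq_{st}Z$, then $T\ldisp Z$. For positive lifetimes, the same conditions on
$x\ell(x)$ give $T\leq_\star Z$.
\end{enumerate}
\end{lem}
\begin{pf}
The variable $L(T)$ is the lifetime of the same system with components $L(X_i)$,
whose survival functions satisfy $|u_i'|=u_i(1-u_i)$. By Lemma~\ref{basic}(ii) and
(\ref{MS}), its survival function $S$ is absolutely continuous and $-S'\geq S(1-S)$
almost everywhere. Thus $\log((1-S(t))/S(t))-t$ is increasing on $\{0<S<1\}$, which
is (\ref{goal}).

Part (i) holds because $\theta_T/\theta$ is decreasing. Part (ii) holds because $L$
is then an affine function of $x$ or of $\log x$. For (iii), let
$Q=F_Z^{-1}\circ F_T$ on $\{0<F_T<1\}$. Then
$\int_x^{Q(x)}\ell=\log(\alpha\theta(x)/\theta_T(x))$ is increasing. In the first
case $Q(x)\geq x$. If $x<y$ and $Q(y)-y<Q(x)-x$, we would have
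\[
\int_y^{Q(y)}\ell\leq\int_x^{x+Q(y)-y}\ell<\int_x^{Q(x)}\ell,
\]
a contradiction. So $Q(x)-x$ is increasing. The second case follows by reflecting
the line, and the star order by taking logarithms of the lifetimes.
\end{pf}

The classical covariance proof of (\ref{MS}) uses the positive correlation of
increasing functions of independent variables. This is lost under negative
dependence, and (\ref{cov}) alone does not replace it: when $N$ is constant, the
left sides of (\ref{cov}) sum to zero. We shall instead condition on $N$ and control
the variance within each level as well as between levels.

Identify binary vectors with subsets of $\{1,\ldots,n\}$. Let
$\emptyset=S_0\subset S_1\subset\cdots\subset S_n$ be obtained by adding the
elements in uniformly random order, and put
\[
a_k=\E f(S_k),\qquad v_k=\Var f(S_k),\qquad
d_k=\E\big(f(S_k)-f(S_{k-1})\big)^2 .
\]
Note that $v_0=v_n=0$. We use the spectral gap of the Bernoulli--Laplace model
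\citep{ds}, in the following form: for every real $f$,
\begin{equation}\label{BL}
v_k\leq\frac1{2n}\,\E\sum_{i\in S_k,\ j\notin S_k}
\big(f(S_k)-f(S_k-i+j)\big)^2 .
\end{equation}

\begin{lem}\label{slice}
If $f$ is increasing, then
\begin{align}
\Big(\frac1k+\frac1{n-k}\Big)v_k&\leq\min(d_k,d_{k+1}),&&1\leq k\leq n-1,
\label{s1}\\
(a_k-a_{k-1})^2+\frac{v_k}{k}+\frac{v_{k-1}}{n-k+1}&\leq d_k,&&1\leq k\leq n.
\label{s2}
\end{align}
\end{lem}
\begin{pf}
By symmetry, the positive and the negative differences contribute equally to
(\ref{BL}). We may therefore keep only one kind and replace $1/(2n)$ by $1/n$.
Monotonicity gives
\[
f(S)-f(S-i+j)\leq f(S)-f(S-i),\qquad f(S-i+j)-f(S)\leq f(S+j)-f(S).
\]
These yield $v_k\leq k(n-k)d_k/n$ and $v_k\leq k(n-k)d_{k+1}/n$, respectively,
proving (\ref{s1}).

Next take two conditionally independent copies of $S_k$ given $S_{k-1}$. The second
arises from the first by any specified swap with probability $1/(k(n-k+1))$. Hence
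(\ref{BL}) gives $\E\Var(f(S_k)\mid S_{k-1})\geq nv_k/(k(n-k+1))$, that is,
\[
\Var\E\big(f(S_k)\mid S_{k-1}\big)\leq\frac{k-1}{k}\cdot\frac{n-k}{n-k+1}\,v_k .
\]
By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
\[
2\Cov\big(f(S_k),f(S_{k-1})\big)\leq\frac{k-1}{k}\,v_k+\frac{n-k}{n-k+1}\,v_{k-1}.
\]
Substituting this in $d_k=(a_k-a_{k-1})^2+v_k+v_{k-1}-2\Cov(f(S_k),f(S_{k-1}))$
gives (\ref{s2}).
\end{pf}

The following variance inequality is the central step. For independent variables it
is the inequality of \citet{es}.

\begin{thm}\label{var}
Let $U$ be exchangeable and $u_1=\cdots=u_n=p\in(0,1)$. Then
\begin{equation}\label{V}
\Var f(\xi)\leq p(1-p)\sum_{i=1}^n\E_{i,p}\big(\Delta_if(\xi)\big)^2
\end{equation}
holds for all increasing $f:\{0,1\}^n\to\mathbb R$ if and only if (\ref{cov}) holds
for all such $f$. In particular, (\ref{V}) holds when $U$ is exchangeable and NDS.
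\end{thm}
\begin{pf}
Applying (\ref{V}) to $\xi_i+\varepsilon f(\xi)$ and comparing the terms of order
$\varepsilon$ as $\varepsilon\downarrow0$ gives (\ref{cov}).

Conversely, assume (\ref{cov}). Put $q=1-p$, $M=N-\xi_1$, $\pi_k=\Pp(N=k)$ and
\[
\gamma_k=\Cov(N,\one\{N\geq k\})=\E[np-N;\,N<k]\geq0,\qquad
C_k=npq\,\Pp_{1,p}(M<k).
\]
By exchangeability, the two sides of (\ref{V}) are
\begin{equation}\label{sides}
\Var f(\xi)=\Var a_N+\sum_{k=1}^{n-1}\pi_kv_k
\qquad\text{and}\qquad
\mathcal R=\sum_{k=1}^n(C_k-C_{k-1})\,d_k .
\end{equation}
Apply (\ref{cov}) with $i=1$ to the functions $\max(\xi_1,\one\{M\geq k\})$ and
$\xi_1\one\{M\geq k\}$. This gives
\[
\Pp(M<k\mid\xi_1=0)\leq\Pp_{1,p}(M<k)\leq\Pp(M<k\mid\xi_1=1).
\]
Multiplying by $npq$ and using $\Pp(\xi_1=1\mid N)=N/n$, we see that the numbers
\[
\sigma_k^-=C_k-p\,\E[n-N;\,N<k],\qquad
\sigma_k^+=q\,\E[N;\,N\leq k]-C_k
\]
are nonnegative for $0\leq k\leq n$. They vanish for $k=0$ and $k=n$. With
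$\sigma_k=\sigma_k^-+\sigma_k^+$, the identity $p(n-N)-qN=np-N$ gives
\begin{equation}\label{ids}
C_k-C_{k-1}=\gamma_k+\sigma_k^-+\sigma_{k-1}^+,\qquad
\gamma_k+\sigma_k=qk\pi_k,\qquad
\gamma_{k+1}+\sigma_k=p(n-k)\pi_k .
\end{equation}
The first identity in (\ref{ids}) shows that
\[
\mathcal R=\sum_{k=1}^n\gamma_kd_k
+\sum_{k=1}^{n-1}\big(\sigma_k^-d_k+\sigma_k^+d_{k+1}\big).
\]
Use (\ref{s2}) in the first sum and (\ref{s1}) in the second. Collecting the
coefficients of each $v_k$, we obtain
\begin{equation}\label{lower}
\mathcal R\geq\sum_{k=1}^n\gamma_k(a_k-a_{k-1})^2
+\sum_{k=1}^{n-1}\Big(\frac{\gamma_k+\sigma_k}{k}
+\frac{\gamma_{k+1}+\sigma_k}{n-k}\Big)v_k .
\end{equation}
By the other two identities in (\ref{ids}), the coefficient of $v_k$ is exactly
$q\pi_k+p\pi_k=\pi_k$.

It remains to bound $\Var a_N$. Write $b_k=a_k-a_{k-1}$ and
$c_{jk}=\Cov(\one\{N\geq j\},\one\{N\geq k\})$. Then $c_{jk}\geq0$ and
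$\sum_jc_{jk}=\gamma_k$, so
\[
\Var a_N=\sum_{j,k}b_jb_kc_{jk}
\leq\sum_{j,k}\frac{b_j^2+b_k^2}{2}\,c_{jk}=\sum_k\gamma_kb_k^2 .
\]
(This is the variance bound of \citet{cp}.) Together with (\ref{sides}) and
(\ref{lower}) it proves (\ref{V}). The last assertion follows from
Lemma~\ref{basic}(i).
\end{pf}

We can now prove the main result.

\begin{thm}\label{main}
Suppose the survival copula is exchangeable and NDS. Then, for every coherent
system, $h$ is absolutely continuous and
\[
p(1-p)\,h'(p)\geq h(p)\,(1-h(p))\qquad\text{for almost every }p\in(0,1).
\]
For homogeneous PO components, $L(T)\ldisp L(X_1)$. In particular $T\ldisp X_1$ for
a logistic baseline, and $T\leq_\star X_1$ for a log-logistic baseline.
\end{thm}
\begin{pf}
Take $f=\psi$ in Theorem~\ref{var}. Since $(\Delta_i\psi)^2=\Delta_i\psi$, we obtain
(\ref{MS}) at $u=(p,\ldots,p)$. Lemma~\ref{basic}(ii), with uniform marginals, shows
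that $h$ is absolutely continuous with $h'=\sum_iI_i$ almost everywhere. The
orderings follow from Lemma~\ref{orders}.
\end{pf}

The constant cannot be improved under any copula, since a system consisting of one
component has $h(p)=p$. The theorem extends to systems with several types of
components.

\begin{coro}\label{blocks}
Suppose PO components are divided into independent groups, and each group is
homogeneous with an exchangeable NDS survival copula. Then (\ref{goal}) holds for
every coherent system.
\end{coro}
\begin{pf}
The whole vector is NDS. By the Efron--Stein inequality for the independent groups,
$\Var\psi(\xi)$ is at most the sum, over the groups, of the expected conditional
variance given all other groups. Applying Theorem~\ref{var} to each term gives
(\ref{MS}) whenever $u$ is constant on each group. Now use Lemma~\ref{orders}.
\end{pf}

Archimedean copulas are exchangeable, so for them only NDS has to be checked. The
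next criterion is a negative counterpart of the log-convexity criterion of
\citet{muller}.

\begin{propo}\label{arch}
Let $\varphi$ generate an Archimedean copula in dimension $n\geq2$. Suppose
$\varphi$ is positive and $n$ times continuously differentiable on $(0,\infty)$. If
$G=(-1)^{n-1}\varphi^{(n-1)}$ is log-concave, then the copula is NDS.
\end{propo}
\begin{pf}
The function $G$ is positive and decreases to $0$. The variables
$V_i=\varphi^{-1}(U_i)$ have joint density $-G'(\sum_iv_i)$. Given $V_1=x$, the
remaining vector is therefore $R$ times an independent uniform point of the unit
simplex, where $R$ has density proportional to $-y^mG'(x+y)$ with $m=n-2$. For
$m\geq1$ and $r>0$, Fubini's theorem gives
\[
\frac{\Pp(R>r)}{\Pp(R\leq r)}
=\frac{r^m+\int_r^\infty my^{m-1}\,G(x+y)/G(x+r)\,dy}
{\int_0^r my^{m-1}\,\big(G(x+y)/G(x+r)-1\big)\,dy}.
\]
For $m=0$ the ratio is $1/(G(x)/G(x+r)-1)$. By log-concavity, $G(x+y)/G(x+r)$ is
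decreasing in $x$ for $y>r$ and increasing in $x$ for $y<r$. So $R$ is
stochastically decreasing in $x$. Thus $V$, and hence $U$, is NDS.
\end{pf}

We next examine the hypotheses of Theorem~\ref{main}. Exchangeability cannot be
omitted, even for homogeneous components.

\begin{counterexample}\label{nonexch}\normalfont
Let $n=8$. With probability $1/2$, let the $U_i$ be independent. Otherwise let
$U_1,U_3,U_5,U_7$ be independent and $U_{2j}=1-U_{2j-1}$. Both laws are NDS. They
have the same marginals, so conditioning on $U_i$ leaves the mixing weights
unchanged, and the mixture is NDS. Take
$T=\min_{1\leq j\leq4}\max(X_{2j-1},X_{2j})$. For $p\geq1/2$,
\[
h(p)=\tfrac12+\tfrac12\big(1-(1-p)^2\big)^4 .
\]
As $p\downarrow1/2$, the left side of (\ref{msh}) tends to $27/128<0.211$, and the
right side to $(1-(3/4)^8)/4>0.224$. Hence (\ref{msh}) fails on an interval.
\end{counterexample}

Negative dependence cannot be omitted either. In fact the conclusion fails for most
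of the common positively dependent Archimedean families.

\begin{thm}\label{frailty}
Let $\varphi(s)=\E e^{-sW}$, where $W>0$ is not constant. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\liminf_{s\to\infty}\varphi(2s)/\varphi(s)=0$, or
\item $\varphi(s)=(1+s)^{-a}$ with $a>0$, $a\neq1$.
\end{enumerate}
Then, for some $n$ and $k$, (\ref{goal}) fails for the order statistic $X_{k:n}$ of
a homogeneous sample whose survival copula has generator $\varphi$.
\end{thm}
\begin{pf}
Suppose that (\ref{goal}) holds for all $n$ and $k$, and put
$\omega=\varphi/(1-\varphi)$. Write $U_i=\varphi(E_i/W)$, with independent standard
exponential $E_i$ that are independent of $W$. At $p=\varphi(s)$ we have
$N/n\to e^{-sW}$ almost surely. Hence, for $y>0$,
$\Pp(N\geq ne^{-y})\to K(y/s)$, where $K$ is the distribution function of $W$ and
$y/s$ is a continuity point. Let $0<w<w'$ be continuity points. Compare the odds
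ratios of the system $\one\{N\geq ne^{-y}\}$ at $s=y/w'$ and $s=y/w$, and let
$n\to\infty$. This gives
\begin{equation}\label{quorum}
K(w)(1-K(w'))\leq K(w')(1-K(w))\,\frac{\omega(y/w)}{\omega(y/w')}
\qquad\text{for all }y>0 .
\end{equation}

In case (i), choose $w<w'$ with $0<K(w)\leq K(w')<1$. Then (\ref{quorum}) shows that
$\varphi(cs)/\varphi(s)$ is bounded away from $0$ as $s\to\infty$, where $c=w'/w>1$.
By iteration so is $\varphi(2s)/\varphi(s)$, a contradiction.

In case (ii), $W$ is gamma distributed with shape $a$. Letting $y\to\infty$ in
(\ref{quorum}) shows that $w^{-a}K(w)/(1-K(w))$ is increasing. For $a>1$ this
function equals $(1-aw/(a+1)+o(w))/\Gamma(a+1)$ as $w\downarrow0$, a contradiction.
For $a<1$, the odds ratio of $X_{1:2}$ to $X_1$ is $\omega(2s)/\omega(s)$. It tends
to $1/2$ as $s\to0$ and to $2^{-a}>1/2$ as $s\to\infty$, so it is not decreasing.
\end{pf}

Condition (i) covers the positively dependent Gumbel, Frank and Joe copulas, and the
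Ali--Mikhail--Haq copulas with parameter in $(0,1)$.

Under independence, the logistic is not the only marginal distribution for which
$T\ldisp X_1$ for all systems. By the IFRA closure theorem, the law of the logarithm
of an exponential variable is another. Under negative dependence only the logistic
remains, which singles out the PO model.

\begin{thm}\label{logistic}
Let $F$ have a continuous positive density on $\{0<F<1\}$. Then
$X_{1:2}\ldisp X_1$ and $X_{2:2}\ldisp X_1$ for every exchangeable NDS pair with
marginal distribution $F$ if and only if $F$ is logistic. For positive variables,
the same statement with $\leq_\star$ characterizes the log-logistic distributions.
\end{thm}
\begin{pf}
Sufficiency is contained in Theorem~\ref{main}. For necessity, put
$J(u)=F'(\bar F^{-1}(u))$ and $\kappa(u)=J(u)/(u(1-u))$. The order $T\ldisp X_1$
implies $h'(p)J(p)\geq J(h(p))$ for any one-sided derivative $h'(p)$, provided
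$0<h(p)<1$.

Fix $w\in(0,1)$ and let $p=(1+w)/2$. Consider the copula with density $w/p^2$ on
$(0,p)^2$, density $0$ on $(p,1)^2$ and density $1/p$ elsewhere. It is exchangeable
and NDS. For the minimum, $h(u)=wu^2/p^2$ when $u\leq p$. Thus
\[
h(p)=w,\qquad h'(p-)=\frac{2w}{p}=\frac{w(1-w)}{p(1-p)},
\]
and so $\kappa((1+w)/2)\geq\kappa(w)$. The reflected copula and the maximum give
$\kappa(w/2)\geq\kappa(w)$ for all $w$ in the same way. By iteration,
$\kappa((j+w)/2^m)\geq\kappa(w)$ for all integers $m\geq0$ and $0\leq j<2^m$. These
points are dense and $\kappa$ is continuous, so $\kappa$ is constant. Hence
$F'=\kappa F\bar F$, and $F$ is logistic. Taking logarithms gives the statement for
the star order.
\end{pf}

\section{The dispersive ordering and the star ordering of systems with
heterogeneous dependent components}

In this section $\alpha_1,\ldots,\alpha_n$ are arbitrary. For order statistics, the
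covariance argument of \citet{ep} can be combined with Lemma~\ref{basic}, and
exchangeability is not needed.

\begin{thm}\label{os}
For PO components with any NDS survival copula, $L(X_{k:n})\ldisp L(X_1)$ for every
$k$.
\end{thm}
\begin{pf}
Here $\psi(\xi)=\one\{N\geq n-k+1\}$. Both $\psi(\xi)$ and $N-\psi(\xi)$ are
increasing functions of $N$, so their covariance is nonnegative. Therefore
$H(1-H)=\Var\psi(\xi)\leq\sum_i\Cov(\psi(\xi),\xi_i)$. Now (\ref{cov}) gives
(\ref{MS}), and Lemma~\ref{orders} applies.
\end{pf}

If $r$ and $\tilde r$ are the hazard rate and the reversed hazard rate of $F$, then
$\ell=r/F=\tilde r/\bar F$. Lemma~\ref{orders}(iii) therefore applies under each of
the four baseline conditions used by \citet{pkp}, and gives the following.

\begin{coro}
In Theorem~\ref{os}, let $F$ have a continuous positive density on $\{0<F<1\}$. For
every $i$, $X_{1:n}\ldisp X_i$ if $r$ is decreasing, and $X_{n:n}\ldisp X_i$ if
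$\tilde r$ is increasing. For positive lifetimes, the same conditions on $xr(x)$ and
$x\tilde r(x)$ give the star order.
\end{coro}

By Counterexample~\ref{nonexch}, more structure is needed for general systems. We
first consider the Clayton family, with generator $(1+\lambda s)_+^{-1/\lambda}$. It
defines a copula in dimension $n$ exactly when $\lambda\geq-1/(n-1)$ \citep{mn}, and
$\lambda=0$ stands for independence. Let $D=(D_0,\ldots,D_n)$ have the Dirichlet
distribution $\mathrm{Dir}(a)$, with $a_0\geq0$ and $a_1,\ldots,a_n>0$, where
$D_0=0$ if $a_0=0$. When $a_1=\cdots=a_n=1$,
\[
\Pp(D_1>s_1,\ldots,D_n>s_n)=\Big(1-\sum_is_i\Big)_+^{a_0+n-1}.
\]
So every Clayton copula with $\lambda<0$ is the survival copula of such a vector
$(D_1,\ldots,D_n)$.

\begin{thm}\label{dir}
Let $n\geq2$ and let the survival copula be that of a Dirichlet vector
$(D_1,\ldots,D_n)$ as above, for instance a Clayton copula with
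$-1/(n-1)\leq\lambda<0$. Then (\ref{MS}) holds for every coherent system and every
$u$. Hence (\ref{goal}) holds for arbitrary PO components.
\end{thm}
\begin{pf}
Write $\xi_i=\one\{D_i>s_i\}$. Under any Dirichlet law, the vector
$Y^i=(D_j/(1-D_i))_{j\neq i}$ is independent of $D_i$. Given $D_i=x$, the other
coordinates are distributed as $(1-x)Y^i$, so the copula is NDS. Let $\eta_i$ be the
value of $\Delta_i\psi(\xi)$ when the other coordinates equal $(1-s_i)Y^i$. It is a
function of $Y^i$, and $\E\eta_i=I_i(u)$.

We reveal $D$ through a P\'olya urn. Given $D$, let $K_1,K_2,\ldots$ be independent
with $\Pp(K_t=i\mid D)=D_i$. Put $b_t=a+e_{K_1}+\cdots+e_{K_t}$, where
$e_0,\ldots,e_n$ are the unit vectors. A superscript $b$ will denote the law
$\mathrm{Dir}(b)$. Given $K_1,\ldots,K_t$, the law of $D$ is $\mathrm{Dir}(b_t)$.
For a bounded function $g$ of $D$, the martingale $M_t=\E^{b_t}g$ converges to $g$,
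because $b_t/t\to D$. Thus $\Var g=\sum_{t\geq0}\E[g\,(M_{t+1}-M_t)]$. Given $D$ and
$K_1,\ldots,K_t$, the mean of $M_{t+1}$ is $\sum_{i=0}^nD_i\,\E^{b_t+e_i}g$. Since
$\sum_{i=0}^nD_i=1$, we obtain
\begin{equation}\label{urn}
\Var g=\sum_{t\geq0}\sum_{i=1}^n\E\big[w_i^{b_t}(g)\Cov^{b_t}(g,D_i)\big],
\qquad w_i^b(g)=\E^{b+e_i}g-\E^{b+e_0}g .
\end{equation}

Now take $g=\psi(\xi)$. We bound the two factors in (\ref{urn}). Let
$D'\sim\mathrm{Dir}(b)$ and $V\sim\mathrm{Beta}(1,\sum_jb_j)$ be independent. Then
$(1-V)D'+Ve_j\sim\mathrm{Dir}(b+e_j)$ for each $j$. Among the coordinates
$1,\ldots,n$, the vectors for $j=i$ and $j=0$ differ only in the $i$th. Since
$0\leq\Delta_i\psi\leq1$,
\begin{equation}\label{urn1}
0\leq w_i^b(g)\leq w_i^b(\xi_i),\qquad\text{and also}\qquad
w_i^b(\xi_j)=0\quad(j\neq i).
\end{equation}
Next fix $Y^i$ and regard $g-\eta_i\xi_i$ as a function of $D_i$. It is decreasing
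on each side of $s_i$, because the other coordinates decrease as $D_i$ increases. By
the definition of $\eta_i$, it has no upward jump at $s_i$. So it is decreasing, and
its conditional covariance with $D_i$ is nonpositive. By the independence of $D_i$
and $Y^i$,
\begin{equation}\label{urn2}
\Cov^b(g,D_i)\leq\E^b\eta_i\cdot\Cov^b(\xi_i,D_i),
\end{equation}
and the right side is nonnegative.

Put $A_{t,i}=w_i^{b_t}(\xi_i)\Cov^{b_t}(\xi_i,D_i)$. By (\ref{urn})--(\ref{urn2}),
\[
\Var g\leq\sum_{i,t}\E\big[A_{t,i}\,\E^{b_t}\eta_i\big]
=\sum_{i,t}\E[A_{t,i}\,\eta_i].
\]
The variable $A_{t,i}$ depends only on the number of times that $i$ occurs among
$K_1,\ldots,K_t$. Given $D$, this number is binomial with parameters $t$ and $D_i$,
so it is independent of $Y^i$. Hence $\E[A_{t,i}\eta_i]=I_i(u)\,\E A_{t,i}$.
Finally, (\ref{urn}) applied to $\xi_i$, together with (\ref{urn1}), gives
$\sum_t\E A_{t,i}=\Var\xi_i=u_i(1-u_i)$. This proves (\ref{MS}), and
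Lemma~\ref{orders} gives (\ref{goal}).
\end{pf}

The Clayton family can now be classified completely. It has one exceptional positive
parameter.

\begin{coro}\label{clayton}
Let $\lambda\geq-1$. Under the Clayton survival copula with parameter $\lambda$,
(\ref{goal}) holds in all admissible dimensions, for all coherent systems and all PO
components, if and only if $\lambda\leq0$ or $\lambda=1$.
\end{coro}
\begin{pf}
Theorem~\ref{dir} covers $\lambda<0$, and Corollary~\ref{blocks} covers $\lambda=0$.
Theorem~\ref{frailty}(ii) excludes all positive $\lambda\neq1$.

For $\lambda=1$ we have $e^{L(X_i)}=\alpha_iE_i/W$, with $W,E_1,\ldots,E_n$
independent standard exponential variables. So $e^{L(T)}=\tau/W$, where $\tau$ is
IFRA by \citet{bem}. For $\alpha,z>0$,
\[
\Pp(\tau/W>z)-\frac{\alpha}{\alpha+z}
=\frac1z\int_0^\infty\delta(y)e^{-y/z}\,dy,\qquad
\delta(y)=\Pp(\tau>y)-e^{-y/\alpha}.
\]
Given $z_0>0$, choose $\alpha$ so that this vanishes at $z_0$. Since $\tau$ is IFRA,
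there is then a finite $y_0$ with $\delta\geq0$ before $y_0$ and $\delta\leq0$ after
it. Thus $\int\delta(y)e^{(y_0-y)/z}dy$ is decreasing in $z$, and the difference
above is nonpositive for $z>z_0$. As $z_0$ is arbitrary, $\theta_T/\theta$ is
decreasing.
\end{pf}

For Gaussian copulas we obtain both (\ref{MS}) and the inequality behind the IFRA
closure theorem. The proof adapts the martingale proof of the Gaussian Poincar\'e
and logarithmic Sobolev inequalities \citep[see][]{chl}.

\begin{thm}\label{gauss}
Let the survival copula be Gaussian, with a nonsingular correlation matrix $\Sigma$
whose off-diagonal entries are nonpositive. Then, for every coherent system and
every $u$, (\ref{MS}) holds and
\begin{equation}\label{ent}
-\sum_{i=1}^n u_i\log u_i\cdot I_i(u)\geq-H(u)\log H(u).
\end{equation}
In particular, (\ref{goal}) holds for arbitrary PO components.
\end{thm}
\begin{pf}
Let $(B_t)_{0\leq t\leq1}$ be a Brownian motion with covariance matrix $\Sigma$. Put
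$Z=B_1$ and $\xi_i=\one\{Z_i>s_i\}$. The process $R^i_t=B_t-B_{t,i}\Sigma e_i$ is
independent of the $i$th coordinate process, and $Z=Z_i\Sigma e_i+R_1^i$. This shows
that the copula is NDS. For $t<1$ define the smooth positive functions
\[
m(t,x)=\E[\psi(\xi)\mid B_t=x],\qquad m_i(t,x_i)=\E[\xi_i\mid B_{t,i}=x_i],
\]
and write $m_i'$ for the derivative in $x_i$. Apply It\^o's formula to the bounded
martingale $m(t,B_t)$ with the functions $y^2$ and $y\log y$, and let $t\uparrow1$.
This gives
\begin{align}
H(1-H)&=\int_0^1\E\sum_i\partial_im\,(\Sigma\nabla m)_i\,dt,\label{ito1}\\
-H\log H&=\frac12\int_0^1\E\sum_i\partial_im\,\frac{(\Sigma\nabla m)_i}{m}\,dt,
\label{ito2}
\end{align}
with all functions evaluated at $(t,B_t)$. For a single component these read
\begin{equation}\label{ito3}
u_i(1-u_i)=\int_0^1\E (m_i')^2\,dt,\qquad
-u_i\log u_i=\frac12\int_0^1\E\frac{(m_i')^2}{m_i}\,dt .
\end{equation}

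A change in $x_i$ alone amounts to a change in the threshold $s_i$. Hence
$\partial_im=m_i'\beta_i$, where
\[
\beta_i(t,x)=\E[\Delta_i\psi(\xi)\mid B_t=x,\ Z_i=s_i]\in[0,1].
\]
The variable $\beta_i(t,B_t)$ is a function of $R^i_t$. It is therefore independent
of $B_{t,i}$, and its mean is $I_i(u)$. We claim that
\begin{equation}\label{claim}
(\Sigma\nabla m)_i\leq m_i',\qquad
\frac{(\Sigma\nabla m)_i}{m}\leq\frac{m_i'}{m_i}.
\end{equation}
The first inequality holds because all $\partial_jm$ are nonnegative, so that
$(\Sigma\nabla m)_i\leq\partial_im\leq m_i'$.

For the second, fix $(t,x)$. Let $\nu$ be the normal law with mean $x_i$ and
variance $1-t$, and put $\chi(z)=\E[\psi(\xi)\mid B_t=x,\ Z_i=z]$. Then
$m=\int\chi\,d\nu$. The function $\chi$ is nonnegative, and it is decreasing on
$(s_i,\infty)$. Moving $x$ in the direction $\Sigma e_i$ shifts $\nu$ and leaves
$R_t^i$, hence $\chi$, unchanged. Consequently
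\[
\frac{(\Sigma\nabla m)_i}{m}
=\frac1{1-t}\Big(\frac{\int z\chi\,d\nu}{\int\chi\,d\nu}-x_i\Big),\qquad
\frac{m_i'}{m_i}=\frac{z^*-x_i}{1-t},
\]
where $z^*>s_i$ is the mean of $\nu$ conditioned on $(s_i,\infty)$. The claim
follows from
\[
\int(z-z^*)\chi\,d\nu\leq\int_{z>s_i}(z-z^*)\chi\,d\nu
\leq\chi(z^*)\int_{z>s_i}(z-z^*)\,d\nu=0 .
\]
Insert (\ref{claim}) and $\partial_im=m_i'\beta_i\geq0$ in (\ref{ito1}) and
(\ref{ito2}). By independence, $\beta_i$ can be replaced by its mean $I_i(u)$. Then
(\ref{ito3}) gives (\ref{MS}) and (\ref{ent}), and Lemma~\ref{orders} gives
(\ref{goal}).
\end{pf}

\begin{coro}\label{ifra}
Fix a Gaussian copula with nonsingular correlation matrix. Every coherent system of
IFRA components with this copula is IFRA if and only if all correlations between
distinct components are nonpositive.
\end{coro}
\begin{pf}
Suppose the correlations are nonpositive. For exponential components with arbitrary
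rates, Lemma~\ref{basic}(ii) and (\ref{ent}) give
$-t\bar F_T'(t)\geq-\bar F_T(t)\log\bar F_T(t)$. So $-\log\bar F_T(t)/t$ is
increasing. This means that $H(u_1^c,\ldots,u_n^c)\geq H(u)^c$ for $0<c\leq1$ and
$u\in(0,1)^n$, and by continuity for $u\in[0,1]^n$. IFRA components satisfy
$\bar F_{X_i}(cx)\geq\bar F_{X_i}(x)^c$. Since $H$ is increasing, we get
$\bar F_T(cx)\geq\bar F_T(x)^c$, so $T$ is IFRA.

Conversely, let two standard exponential components have a positive correlation
parameter, and let $T$ be their minimum. A nonsingular Gaussian copula has no tail
dependence, so $-\log\bar F_T(t)/t\to2$ as $t\downarrow0$. But
$\bar F_T(t)>e^{-2t}$ for all $t>0$, because bivariate normal orthant probabilities
are strictly increasing in the correlation. Hence $T$ is not IFRA.
\end{pf}

\section{Examples}

The first example applies Theorem~\ref{main} to standard Archimedean families.

\begin{example}\normalfont
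Consider the Gumbel--Barnett generator $\exp((1-e^s)/\lambda)$ with $\lambda>0$, the
Ali--Mikhail--Haq generator $(1-\lambda)/(e^s-\lambda)$ with $\lambda<0$, and the
Frank generator $-\lambda^{-1}\log(1+(e^{-\lambda}-1)e^{-s})$ with $\lambda<0$. Each
is NDS in every dimension $n$ in which it defines a copula.

Indeed, let $y$ be a suitable positive multiple of $e^s$. Up to positive constants,
$\varphi=e^{-y}$, $\varphi=1/(1+y)$ and $-\varphi'=1/(1+y)$, respectively. Since
$d/ds=y\,d/dy$, the $j$th derivatives in $s$ of $e^{-y}$ and $1/(1+y)$ have the
forms $P(y)e^{-y}$ and $P(y)/(1+y)^{j+1}$, with $P$ a polynomial of degree $j$. By
induction and Rolle's theorem, counting the zero at infinity, $P$ has $j$ distinct
zeros in $[0,\infty)$. The function $G$ of Proposition~\ref{arch} is positive for
all $s>0$, so $y$ exceeds each zero $z$ of the corresponding polynomial. The factors
$y-z$, $e^{-y}$ and $1/(1+y)$ are log-concave in $s$. Hence $G$ is log-concave, and
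Proposition~\ref{arch} applies.
\end{example}

The next example goes beyond Archimedean copulas.

\begin{example}\normalfont
In a Latin hypercube sample, one point is drawn uniformly from each interval
$((j-1)/n,j/n)$, independently, and the points are assigned to $U_1,\ldots,U_n$ in
random order. Moving $U_1$ to the next interval moves exactly one other point down
by one interval, so $U$ is exchangeable and NDS. Here $h(k/n)$ is the proportion of
$k$-subsets on which the system works, which is the setting of \citet{bt}. As in
Counterexample~\ref{nonexch}, mixtures of NDS copulas are NDS. So
Theorem~\ref{main} also covers every mixture of this copula, the independence copula
and the negatively dependent Archimedean copulas above.
\end{example}

The last example gives a numerical bound.

\begin{example}\normalfont
Suppose a system with exchangeable NDS components has $h(0.9)=0.99$. The odds ratio
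of the system to a component is then $99/9=11$. By Theorem~\ref{main} it is at least
$11$ for all $p\geq0.9$. Thus $h(0.99)\geq1089/1090$, with no further knowledge of
the structure, its size or the copula. Likewise, since the dispersive order
preserves the ordering of variances, $\Var L(T)\leq\pi^2/3$ whenever (\ref{goal})
holds.
\end{example}

\section{Conclusion}

The Moore--Shannon inequality holds for all coherent systems with exchangeable NDS
components, so such a system is less dispersed than a component on the log-odds
scale. For heterogeneous PO components, the same conclusion holds for all order
statistics under NDS. It holds for all coherent systems under negative Clayton
copulas and under nonsingular Gaussian copulas with nonpositive correlations. We
have not determined whether it holds for all systems of heterogeneous components
under every exchangeable NDS copula; the Frank family is a natural test case. We
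also do not know whether the IFRA closure theorem holds under negative Clayton
copulas.

\end{document}
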